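\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PN}{\hat{\mathbb{P}}_N}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}_{r,\epsilon}}
\newcommand{\Fb}{\overline{\mathcal{F}}_{r,\epsilon}}
\newcommand{\RR}{\mathcal{R}_{r,\epsilon}(\PN)}
\newcommand{\Rb}{\overline{\mathcal{R}}_{r,\epsilon}(\PN)}
\newcommand{\Wb}{\overline{W}}
\newcommand{\one}{\mathbf{1}}

\title[A Direct Transport Proof]{Testing Fairness under a Utility Constraint:\\ A Direct Transport Proof}
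\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Wasserstein projections can be used to test whether a decision rule is approximately fair while its expected utility stays above a threshold. Chen, Tan, Blanchet and Qin base such a test on a duality formula, from which they derive an asymptotic stochastic upper bound. Both statements need repair: as printed, the duality formula is false, and the upper bound rests on a fixed-point assumption that no model satisfies. We prove a corrected upper bound by moving each observation along a gradient and checking that the resulting law is feasible. The proof uses no duality, minimax theorem or fixed point, and it gives a smaller bound than the quadratic forms in the original statement. We also give a short, independent proof of the corrected duality formula. Examples show that none of the corrections can be left out.
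\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

A decision rule in lending, pricing or medicine is often expected to treat protected groups similarly and also to deliver enough utility. An auditor sees only a sample, so a shortfall on either count may be noise. \citet{ctbq}, henceforth CTBQ, measure the shortfall by the squared Wasserstein distance from the empirical law to the set of laws that meet both requirements. Their Theorem~3.1 is a dual formula for this distance. Their Theorem~3.2, which supplies the critical value of the test, bounds the rescaled distance asymptotically by a quadratic form in a Gaussian vector.

Their argument first proves a minimax identity, then localizes the multipliers, expands the inner minimization, and evaluates the limit through two fixed-point equations. However, the distance is an infimum, and one feasible law is enough to bound it from above. In this paper we write down such a law.

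\subsection{Overview of the Argument}

The sample misses its two population moments by $W_N/\sqrt N$, where $W_N$ is asymptotically Gaussian. Let $S(x)$ be the matrix whose rows are the directions in which the two moments improve. Moving each $X_i$ to $X_i+S(X_i)^Tz/\sqrt N$ improves the moments by about $Az/\sqrt N$ and costs about $z^TAz/N$, where $A=\E[SS^T]$. We choose $z$ by a quadratic program in two variables. Any observation at which the linear approximation is poor is left where it is. This removes the need for a uniform Taylor estimate.

We do not obtain the two theorems of CTBQ in their printed form with their intended content, because that is impossible. What we prove is the following. (1)~Their Theorem~3.1 is false in general. Its right-hand side is the projection distance for a stronger, pointwise fairness constraint, which CTBQ treat as equivalent to their own. Theorem~\ref{thm:dual} proves this and gives the correct dual for the original constraint. (2)~Their Theorem~3.2 holds only vacuously, since its fixed-point assumption always fails (Proposition~\ref{prop:fixed}). (3)~Theorem~\ref{thm:main}, our main result, proves the bound without that assumption. It corrects an indicator, excludes one boundary case of the null hypothesis, and requires two exceptional sets to have probability zero. (4)~The bound becomes false if any one of these changes is omitted (Section~\ref{sec:examples}).

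\subsection{Related Work}

Inference by Wasserstein projection goes back to \citet{bkm}, who treat moment equalities by expanding a dual representation. \citet{lin} take that expansion to higher order. \citet{taskesen} and \citet{si} apply the method to fairness. The latter paper treats inequality constraints for discontinuous classifiers, with a bound given by a quadratic program over the nonnegative orthant, so the form of our intermediate bound $\Lambda$ is not new. These limit theorems, like that of CTBQ, are proved on the dual side.

Displacement along a gradient is also a known idea. It underlies the sensitivity analysis of \citet{bartl} and the linearized estimator of \citet{schennach}. Our contribution is to make it a complete proof of the stochastic bound, and to compare the result with the matrices of CTBQ by a pointwise inequality.

Short proofs of related duality theorems use the Legendre transform \citep{zhang} or Sion's minimax theorem \citep{bklt}. We use the classical quadratic penalty argument for Lagrange multipliers \citep{mcshane}, and claim no novelty for that device. Strong demographic parity and its link to the $1$-Wasserstein distance are due to \citet{jiang}.

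\subsection{Notations}

Inequalities and maxima of vectors are coordinatewise. Thus $w\not\le0$ means that some coordinate of $w$ is positive. We write $t_+=\max\{t,0\}$ and $e=(1,1)^T$. The gradient of $f$ is the column vector $Df$, and $\|\cdot\|$ is the Euclidean or operator norm. Convergence in distribution is denoted by $\Rightarrow$. As in CTBQ, $\xi_N\lesssim_D\xi$ means that $\limsup_N\E[\varphi(\xi_N)]\le\E[\varphi(\xi)]$ for all bounded, continuous, nondecreasing $\varphi$.

\section{Problem Setup and Preliminaries}

Let $\mathcal P(\X)$ be the set of laws on $\X\subset\R^d$ with finite second moment. The covariates $X,X_1,X_2,\dots$ are i.i.d.\ with law $\PP\in\mathcal P(\X)$, and $\PN=N^{-1}\sum_{i\le N}\delta_{X_i}$. Inside an expectation, a function on $\X$ is evaluated at $X$.

\subsection{Utility}

A member of group $a\in\{0,1\}$ with covariate $x$ is treated with probability $\pi_a(x)\in[0,1]$. Let $p_a(x)$ be the conditional probability of group $a$, and let $m_w(x,a)$ be the conditional mean outcome under treatment $w$. Under unconfoundedness the expected utility is $\E[M]$, where
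\[
M(x)=\sum_{a\in\{0,1\}}p_a(x)\{m_1(x,a)\pi_a(x)+m_0(x,a)(1-\pi_a(x))\}.
\]
We use only the following properties of this model.

\begin{assumption}\label{ass:A}
The set $\X$ is closed, and $\pi_0,\pi_1,M$ are bounded and continuous.
\end{assumption}

The proofs in CTBQ use more, namely that $\X$ is compact and that $\pi_0,\pi_1,M$ are continuously differentiable.

\subsection{Wasserstein Distance}

For $\Q,\Q'\in\mathcal P(\X)$, let $\Was(\Q,\Q')^2$ be the infimum of $\E\|Z-Z'\|^2$ over all couplings with $Z\sim\Q$ and $Z'\sim\Q'$. The distance $\Was$ dominates the bounded Lipschitz metric, which metrizes weak convergence.

\subsection{Approximate Strong Demographic Parity}

Put $g=\pi_1-\pi_0$ and
\[
\Delta(\Q)=\int_0^1|\Q(\pi_1>\tau)-\Q(\pi_0>\tau)|\,d\tau .
\]
The fairness criterion of CTBQ is $\Delta(\Q)\le\epsilon$. We always have $\Delta(\Q)\le\E_\Q|g|$. Equality holds when $g$ does not change sign, as in their pricing experiment (Lemma~\ref{lem:Delta}). Their Lemma~A.3 asserts equality in general, and their proofs then work with the \emph{pointwise} constraint $\E_\Q|g|\le\epsilon$. That lemma is false: if $\pi_1(x)=x$, $\pi_0(x)=1-x$ and $\Q$ is uniform on $[0,1]$, then $\Delta(\Q)=0$ and $\E_\Q|g|=1/2$. We therefore treat both constraints.

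\section{Bounding the Projection Distance via Optimal Transport}

For $r\in\R$ and $\epsilon\ge0$, define
\begin{align*}
\F&=\{\Q:\E_\Q[M]\ge r,\ \Delta(\Q)\le\epsilon\},&
\RR&=\inf_{\Q\in\F}\Was(\Q,\PN)^2,\\
\Fb&=\{\Q:\E_\Q[M]\ge r,\ \E_\Q|g|\le\epsilon\},&
\Rb&=\inf_{\Q\in\Fb}\Was(\Q,\PN)^2,
\end{align*}
where $\Q$ ranges over $\mathcal P(\X)$ and $\inf\emptyset=\infty$. The null hypothesis is $\mathcal H_0:\PP\in\F$. Since $\Fb\subset\F$, we have $\RR\le\Rb$.

\subsection{Strong Duality}

For a bounded continuous function $f$ on $\X$, set
\[
\Psi_N(f)=\sup_{\lambda,\alpha\ge0}\Big[\lambda r-\alpha\epsilon+\frac1N\sum_{i=1}^N\min_{x\in\X}\big\{\|x-X_i\|^2+\alpha f(x)-\lambda M(x)\big\}\Big].
\]
Theorem~3.1 of CTBQ asserts that $\RR=\Psi_N(|g|)$, which Example~\ref{ex:dual} refutes. Let $\mathcal L$ be the set of $1$-Lipschitz functions on $[0,1]$.

\begin{theorem}[Strong Duality]\label{thm:dual}
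Under Assumption~\ref{ass:A},
\[
\Rb=\Psi_N(|g|)
\qquad\text{and}\qquad
\RR=\sup_{\phi\in\mathcal L}\Psi_N(\phi\circ\pi_1-\phi\circ\pi_0).
\]
In particular, $\RR=\Psi_N(|g|)$ if $g$ does not change sign.
\end{theorem}

No differentiability or feasibility assumption is needed. The proof is in Appendix~\ref{app:dual}. It is not used in the proof of the asymptotic bound.

\subsection{Asymptotics for the Projection Distance}

We first recall the statement of CTBQ. Define
\[
S_\pm=\begin{pmatrix}DM^T\\ \mp Dg^T\end{pmatrix},\qquad
V_\pm=\begin{pmatrix}DM^TDg\\ \mp\|Dg\|^2\end{pmatrix},\qquad
h=\begin{pmatrix}\E[M]-M\\ |g|-\E|g|\end{pmatrix},
\]
\[
A_+(\zeta)=\E\big[S_+S_+^T\one\{\zeta^TV_+\ge0\}\big],\qquad
A_-(\zeta)=\E\big[S_-S_-^T\one\{\zeta^TV_-<0\}\big].
\]
Since $h$ is bounded and centered, the central limit theorem gives
\[
W_N:=\frac1{\sqrt N}\sum_{i=1}^Nh(X_i)\ \Rightarrow\ \Wb=(\overline M,\overline\Pi)^T\sim\mathcal N(0,\E[hh^T]).
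\]
CTBQ state only the marginals of $\Wb$; this is the joint law that arises in their proof. Their Assumption~3.3 requires, for arbitrary $w\in\R^2$, that both maps
\[
f^\pm(\zeta)=\max\{2A_\pm(\zeta)^{-1}w,\,0\}
\]
have fixed points. Let $\zeta_\pm^*$ be the fixed points for $w=\Wb$. Their Theorem~3.2 asserts that, under $\mathcal H_0$,
\begin{equation}\label{eq:printed}
N\RR\lesssim_D\max\left\{
\begin{array}{l}
\Wb^TA_+(\zeta_+^*)^{-1}\Wb,\\[2pt]
\Wb^T\E[S_-S_-^T\one\{\zeta_-^{*T}V_-\ge0\}]^{-1}\Wb
\end{array}\right\}\one\{\Wb\ge0\}.
\end{equation}

\begin{proposition}[Absence of Fixed Points]\label{prop:fixed}
If $w_2\ge0$, then $f^-$ has no fixed point. If $w_1\ge0$ and $w_2>0$, then $f^+$ has none either.
\end{proposition}

The proof takes a few lines (Appendix~\ref{app:fixed}). Formally it also proves the printed theorem, whose hypotheses are never met. That is of no use to an auditor: $\zeta_-^*$ is undefined wherever the indicator in \eqref{eq:printed} equals one. We therefore drop the fixed-point equations. Call $\zeta\in\R_+^2\setminus\{0\}$ \emph{admissible} if $A_+(\zeta)$ is invertible. Every admissible $\zeta$ will give a valid bound.

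\begin{assumption}\label{ass:B}
(i) $M$ and $g$ are differentiable in the interior of $\X$, with $\PP$-square-integrable gradients. (ii) $\PP(\partial\X)=0$ and $\PP(g=0,\ Dg\ne0)=0$.
\end{assumption}

In the compact, continuously differentiable setting of CTBQ, part~(i) is automatic. Part~(ii) is an addition. In that setting it holds whenever $\PP$ has a density and $\partial\X$ is Lebesgue null, because $\{g=0,\ Dg\ne0\}$ is a hypersurface.

Let $\sigma(x)=1$ if $g(x)\ge0$ and $\sigma(x)=-1$ otherwise, and put
\[
S=\begin{pmatrix}DM^T\\ -\sigma Dg^T\end{pmatrix},\qquad
A=\E[SS^T],\qquad
\Lambda(w)=\sup_{z\in\R_+^2}\{2z^Tw-z^TAz\}.
\]

\begin{theorem}[Stochastic Upper Bound]\label{thm:main}
Let Assumptions~\ref{ass:A} and~\ref{ass:B} hold, and suppose that an admissible vector exists. Suppose that $\mathcal H_0$ holds and that
\begin{equation}\label{eq:null}
\E|g|\le\epsilon\qquad\text{or}\qquad\Delta(\PP)<\epsilon .
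\end{equation}
Then, for every admissible $\zeta$, which may depend measurably on $\Wb$,
\begin{equation}\label{eq:main}
N\RR\ \lesssim_D\ \Lambda(\Wb)\ \le\ \Wb^TA_+(\zeta)^{-1}\Wb\;\one\{\Wb\not\le0\}.
\end{equation}
If $\E|g|\le\epsilon$, the same bound holds for $N\Rb$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Once the indicator is corrected, the first entry of the maximum in \eqref{eq:printed} is thus already a bound, and so is the maximum. The first alternative in \eqref{eq:null} is the form in which the proof of CTBQ uses $\mathcal H_0$. Hence the theorem covers the whole null hypothesis for the pointwise constraint. For the constraint on $\Delta$, it omits only the case $\Delta(\PP)=\epsilon<\E|g|$.

\subsection{Computations}

No iteration is needed to evaluate $\Lambda$. If $A$ is invertible, the maximizer is either $A^{-1}w$ or a point of a coordinate axis, so
\[
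\Lambda(w)=\begin{cases}
w^TA^{-1}w&\text{if }A^{-1}w\ge0,\\
\max\{(w_1)_+^2/A_{11},\ (w_2)_+^2/A_{22}\}&\text{otherwise.}
\end{cases}
\]
Under the hypotheses of Theorem~\ref{thm:main}, the test that rejects when $N\RR>\eta$ has asymptotic rejection probability at most $\PP(\Lambda(\Wb)\ge\eta)$. The two-variable program of CTBQ computes $\Rb$. With the same threshold, it tests the hypothesis $\PP\in\Fb$.

\section{Examples}\label{sec:examples}

Take $\X=[0,1]^2$ with points $x=(u,v)$. Let both potential outcomes equal $v$, so that $M=v$, and let $r=1/2$. Let $\pi_1=u$ and, except in Example~\ref{ex:kink}, $\pi_0=1-u$. Assumptions~2.1, 3.1 and~3.2 of CTBQ hold; for the last, note that $g=0$ and $M=r$ at $(\frac12,\frac12)$. Since $DM^TDg=0$, the vector $\zeta=(1,0)^T$ is admissible, with $A_+(\zeta)=\operatorname{diag}(1,\|Dg\|^2)$.

\begin{example}[The duality formula]\label{ex:dual}
Let $\epsilon=0$, $N=2$, $X_1=(\frac14,\frac12)$ and $X_2=(\frac34,\frac12)$. Then $\PN\in\F$, so $\RR=0$. Taking $\lambda=0$ and $\alpha=1$ gives $\Psi_N(|g|)\ge1/16$.
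\end{example}

\begin{example}[The indicator]
Let $\PP$ be uniform and $\epsilon=\E|g|=1/2$. All hypotheses of Theorem~\ref{thm:main} hold. The utility constraint alone gives $N\RR\ge(W_{N,1})_+^2\Rightarrow\overline M_+^2$, and this limit is positive with probability $1/2$. But $\overline M$ and $\overline\Pi$ are independent and nondegenerate. Any variable with the factor $\one\{\Wb\ge0\}$ is positive with probability at most $1/4$, so it cannot be a stochastic upper bound.
\end{example}

\begin{example}[The omitted case of the null]\label{ex:null}
Let $\PP$ put mass $p\in[\frac12,1)$ at $(\frac34,\frac12)$ and the rest at $(\frac14,\frac12)$. Put $\epsilon=p-\frac12$. Then $\Delta(\PP)=\epsilon<\frac12=\E|g|$. Also $\Wb=0$, so the bounds in \eqref{eq:main} vanish. Let $\hat p$ be the empirical mass of the first atom. Every $\Q\in\F$ has $\E_\Q[g]\le\Delta(\Q)\le p-\frac12$, while $\E_{\PN}[g]=\hat p-\frac12$. Since $g$ is $2$-Lipschitz, $N\RR\ge N(\hat p-p)_+^2/4$, which does not tend to zero in probability.

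For $p=\frac12$ there is no finite bound at all. Under any feasible law, $u$ is symmetric about $\frac12$. A mass of at least $|\hat p-\frac12|$ must therefore travel a distance of at least $\frac14$. Hence $N\RR\ge N|\hat p-\frac12|/16\to\infty$ in probability.
\end{example}

\begin{example}[Mass on the boundary]
Let $\PP$ be uniform on $\{(\frac34,0),(\frac34,1)\}$ and $\epsilon=\frac12$. The right side of \eqref{eq:main} is $\overline M_+^2$. Only the empirical mass $\hat q$ at $(\frac34,0)$ can gain utility by moving. By the Cauchy--Schwarz inequality, $N\RR\ge(W_{N,1})_+^2/\hat q\Rightarrow2\overline M_+^2$.
\end{example}

\begin{example}[Mass where the propensities cross]\label{ex:kink}
Let $\pi_0\equiv\frac12$, so that $\Delta(\Q)=\E_\Q|g|$ for all $\Q$. Let $\PP$ be uniform on $\{(\frac12,\frac12),(\frac34,\frac12)\}$ and $\epsilon=\frac18$. The right side of \eqref{eq:main} is $\overline\Pi_+^2$. Only the empirical mass $\hat q$ at $(\frac34,\frac12)$ can lower $|g|$ by moving. As before, $N\RR\ge(W_{N,2})_+^2/\hat q\Rightarrow2\overline\Pi_+^2$.
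\end{example}

\section{Discussion}

A conservative critical value requires only an upper bound on the projection distance, and an explicit transport provides one. The probabilistic tools are the law of large numbers and the two-dimensional central limit theorem. We prove no matching lower bound. We also leave open the calibration of the test when $\Delta(\PP)=\epsilon<\E|g|$. Example~\ref{ex:null} shows that the vector $\Wb$ does not capture the fluctuations in that case, and that even the scaling by $N$ can fail.

\appendix

\section{Proofs}

\subsection{Proof of Strong Duality}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Let $(f_j)_{j\ge0}$ be a finite or infinite sequence of bounded continuous functions on $\X$. We show that
\begin{equation}\label{eq:dual}
\inf_{\Q:\ \E_\Q[f_j]\le0\ \forall j}\Was(\Q,\PN)^2
=\sup_{z\ge0}\frac1N\sum_{i=1}^N\min_{x\in\X}\Big\{\|x-X_i\|^2+\sum_jz_jf_j(x)\Big\},
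\end{equation}
where $z$ has finitely many nonzero entries.

Let $\nu$ range over the laws on $\X^2$ with second marginal $\PN$ and finite cost $C(\nu)=\int\|x-x'\|^2d\nu$. Write $\nu f=\int f(x)\,d\nu(x,x')$. The left side of \eqref{eq:dual} is the infimum of $C(\nu)$ subject to $\nu f_j\le0$ for all $j$. Each atom of $\PN$ can be sent to its own minimizer, so the right side is
\[
\theta=\sup_{z\ge0}\min_\nu\Big\{C(\nu)+\sum_jz_j\,\nu f_j\Big\}.
\]
This gives the inequality $\ge$ in \eqref{eq:dual}.

For the converse, suppose $\theta<\infty$. The sublevel sets of $C$ are tight and weakly closed, hence weakly compact. So $C(\nu)+k\sum_{j\le k}(\nu f_j)_+^2$ has a minimizer $\nu_k$ for each $k\ge1$. Differentiating along the segment from $\nu_k$ to any $\nu$ shows that $\nu_k$ also minimizes $C(\nu)+\sum_{j\le k}z_j\,\nu f_j$, where $z_j=2k(\nu_kf_j)_+$. Therefore
\[
C(\nu_k)+2k\sum_{j\le k}(\nu_kf_j)_+^2\le\theta .
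\]
It follows that $(\nu_k)$ has a weak limit point, which has cost at most $\theta$ and satisfies every constraint. This proves \eqref{eq:dual}.

For the first formula of the theorem, take $f_0=r-M$ and $f_1=|g|-\epsilon$. For the second, take $f_0=r-M$ and $f_j=\phi_j\circ\pi_1-\phi_j\circ\pi_0-\epsilon$, where $(\phi_j)_{j\ge1}$ is uniformly dense in $\mathcal L$. By Lemma~\ref{lem:Delta}(ii), these constraints define $\F$. The sums $\sum_{j\ge1}z_jf_j$ are exactly the functions $\alpha(\phi\circ\pi_1-\phi\circ\pi_0-\epsilon)$ with $\alpha\ge0$ and $\phi$ in the convex hull of the $\phi_j$. That hull is a dense subset of $\mathcal L$, so it gives the same supremum.
\end{proof}

\subsection{Useful Lemmas}

Part~(ii) of the first lemma is the Kantorovich--Rubinstein formula on an interval. It is needed only for Theorem~\ref{thm:dual}.

\begin{lemma}\label{lem:Delta}
Under Assumption~\ref{ass:A}:
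\begin{itemize}
\item[(i)] $\Delta(\Q)\le\E_\Q|g|$, with equality if $g$ does not change sign or $\pi_0$ is constant;
\item[(ii)] $\Delta(\Q)=\sup_{\phi\in\mathcal L}\E_\Q[\phi\circ\pi_1-\phi\circ\pi_0]$;
\item[(iii)] $\Delta$ is weakly continuous.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I_\tau=\one\{\pi_1>\tau\}-\one\{\pi_0>\tau\}$. Then $\Delta(\Q)=\int_0^1|\E_\Q I_\tau|\,d\tau$ and $\E_\Q|g|=\int_0^1\E_\Q|I_\tau|\,d\tau$. This gives (i), since in the two special cases each $I_\tau$ has one sign. For (ii), use $\E_\Q[\phi\circ\pi_1-\phi\circ\pi_0]=\int_0^1\phi'(\tau)\,\E_\Q I_\tau\,d\tau$ and maximize over $|\phi'|\le1$. If $\Q_n\to\Q$ weakly, then $\E_{\Q_n}I_\tau\to\E_\Q I_\tau$ for all but countably many $\tau$. Bounded convergence gives (iii).
\end{proof}

\begin{lemma}\label{lem:qp}
Under Assumption~\ref{ass:B}, let $\zeta$ be admissible and let $\kappa>0$ be the least eigenvalue of $A_+(\zeta)$. Then $\Lambda$ is continuous and $\Lambda(w)\le w^TA_+(\zeta)^{-1}w\,\one\{w\not\le0\}$. Moreover, for each $w\in\R^2$ there is a $z$ with
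\begin{equation}\label{eq:kkt}
Az\ge w,\qquad z^TAz=\Lambda(w),\qquad\|z\|\le\|w\|/\kappa .
\end{equation}
\end{lemma}

\begin{proof}
On the event $\{\zeta^TV_+\ge0\}$ we have $DM^TDg\ge0$. This is clear if $\zeta_1>0$, and if $\zeta_1=0$ the event forces $Dg=0$. So on this event, for $z\ge0$,
\[
\|S^Tz\|^2-\|S_+^Tz\|^2=2(1-\sigma)z_1z_2\,DM^TDg\ge0 .
\]
Taking expectations gives $z^TAz\ge z^TA_+(\zeta)z\ge\kappa\|z\|^2$ for $z\ge0$. Hence the supremum defining $\Lambda(w)$ is attained, and
\[
\Lambda(w)\le\max_{z\in\R^2}\{2z^Tw-z^TA_+(\zeta)z\}=w^TA_+(\zeta)^{-1}w .
\]
Clearly $\Lambda(w)=0$ for $w\le0$. Being finite and convex, $\Lambda$ is continuous.

Let $z$ be a maximizer for $\Lambda(w)$. Increasing a coordinate of $z$ cannot raise the objective, so $Az\ge w$. Rescaling $z$ cannot raise it either, so $z^Tw=z^TAz$. Thus $\Lambda(w)=z^TAz$ and $\kappa\|z\|^2\le\|z\|\|w\|$.
\end{proof}

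\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:qp}, it suffices to prove the stochastic bound by $\Lambda(\Wb)$. Take $\kappa$ from one fixed admissible vector, and fix $\delta\in(0,1)$.

\medskip
\noindent\emph{Step 1: the points to be moved.}
Let $G_N$ be the set of interior points $x$ of $\X$ such that, for all $\|z\|\le1/\delta$, the point $T_z(x)=x+S(x)^Tz/\sqrt N$ lies in $\X$ and
\begin{equation}\label{eq:good}
\sqrt N\,\{h(T_z(x))-h(x)\}\le-S(x)S(x)^Tz+\delta e .
\end{equation}
This set is Borel, since it is enough to check rational $z$. By Assumption~\ref{ass:B}, almost every $x$ is an interior point at which $h$ is differentiable with Jacobian $-S(x)$. (Where $g=0$ and $Dg=0$, the function $|g|$ has derivative zero.) Every such $x$ lies in $G_N$ for all large $N$. Dominated convergence gives $\E[\|S\|^2\one\{X\notin G_N\}]\to0$. With the law of large numbers for $SS^T$, this yields
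\[
A_N:=\frac1N\sum_{i:\,X_i\in G_N}S(X_i)S(X_i)^T\longrightarrow A\quad\text{in probability.}
\]

\medskip
\noindent\emph{Step 2: the transport.}
Put $w=W_N+2\delta e$ and work on the event
\[
\Omega_N=\{\|w\|\le\kappa/\delta,\ \ \|A_N-A\|\le\delta^3\}.
\]
Choose $z$ as in \eqref{eq:kkt}, so that $\|z\|\le1/\delta$. Move each $X_i\in G_N$ to $T_z(X_i)$, leave the other observations in place, and let $\Q$ be the resulting empirical law. Averaging \eqref{eq:good} and using \eqref{eq:kkt}, we obtain
\begin{gather}
\sqrt N\,\E_\Q[h]\le W_N-A_Nz+\delta e\le w-Az\le0,\label{eq:feasible}\\
N\,\Was(\Q,\PN)^2\le z^TA_Nz\le\Lambda(w)+\delta .\label{eq:cost}
\end{gather}

\medskip
\noindent\emph{Step 3: feasibility.}
By \eqref{eq:feasible}, $\E_\Q[M]\ge\E[M]\ge r$ and $\E_\Q|g|\le\E|g|$. If $\E|g|\le\epsilon$, then $\Q\in\Fb\subset\F$. Suppose instead that $\Delta(\PP)<\epsilon$. By Lemma~\ref{lem:Delta}(iii), $\Delta<\epsilon$ on a ball about $\PP$ in the bounded Lipschitz metric. Now $\PN\to\PP$ weakly almost surely, and \eqref{eq:cost} bounds $\Was(\Q,\PN)$ on $\Omega_N$ by a deterministic multiple of $N^{-1/2}$. So $\Q\in\F$ on $\Omega_N$, outside an event whose probability tends to zero.

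\medskip
\noindent\emph{Step 4: the limit.}
In both cases, $N\RR\le\Lambda(W_N+2\delta e)+\delta$ on $\Omega_N$, outside an event whose probability tends to zero. Let $\varphi$ be continuous and nondecreasing, with values in $[0,1]$ without loss of generality. Since $W_N\Rightarrow\Wb$,
\[
\limsup_{N\to\infty}\E[\varphi(N\RR)]
\le\E\big[\varphi(\Lambda(\Wb+2\delta e)+\delta)\big]+\PP\big(\|\Wb+2\delta e\|\ge\kappa/\delta\big).
\]
As $\delta\downarrow0$, the right side tends to $\E[\varphi(\Lambda(\Wb))]$. If $\E|g|\le\epsilon$, then $\Q\in\Fb$ in Step~3, so the same estimate holds for $N\Rb$.\qed

\subsection{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

A fixed point of $f^\pm$ has the form $\zeta=\max\{z,0\}$, where $A_\pm(\zeta)$ is invertible and $A_\pm(\zeta)z=2w$. If $\zeta_1>0$, then $z_1=\zeta_1$ and $z_2\le\zeta_2$. Note also that the second row of $S_\pm S_\pm^T$ is $\mp V_\pm^T$.

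For $f^-$, invertibility requires $\PP(\zeta^TV_-<0)>0$, which forces $\zeta_1>0$. Therefore
\[
2w_2=\E\big[z^TV_-\one\{\zeta^TV_-<0\}\big]\le\E\big[\zeta^TV_-\one\{\zeta^TV_-<0\}\big]<0 .
\]

For $f^+$, let $w_1\ge0$ and $w_2>0$. If $\zeta_1>0$, then $z^TV_+\ge\zeta^TV_+$, so $2w_2=-\E[z^TV_+\one\{\zeta^TV_+\ge0\}]\le0$. If $\zeta_1=0<\zeta_2$, then $Dg=0$ on $\{\zeta^TV_+\ge0\}$, so $A_+(\zeta)$ is singular. If $\zeta=0$, then $z\le0$ and $z\ne0$, so $0<z^TA_+(0)z=2z^Tw\le0$. Each case is a contradiction.\qed

\end{document}
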